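# The Finite-Sample Pooling Law in Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Values can be estimated from a batch of episodes in two standard ways. Monte Carlo (MC) averages returns, while temporal difference (TD) learning also pools the episodes that pass through a common state. Cheikhi and Russo measured the benefit of pooling as the number of episodes tends to infinity. We show how much of this benefit is guaranteed in a finite batch, for the initial states of any finite terminating Markov reward process, with cycles allowed. The asymptotic reduction in mean squared error is a sum over states. It remains a valid guarantee at every sample size once each term is multiplied by $\Lambda/(\Lambda+8)$, where $\Lambda$ is the expected number of episodes that visit the state. There is no burn-in, and no extra factor for the horizon, the mixing time or the number of states. In the worst case, no estimator can improve on this correction by more than a constant factor. We also bound the error of TD advantage estimates, at every sample size, by the time that one episode needs to hit the loop erasure of another. The proofs use the optimal controls of linearly-solvable Markov decision processes to replace the TD estimate by a quadratic statistic.

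## 1 Introduction

Deciding when to bootstrap is an old problem in reinforcement learning (RL) [1]. In its most basic form, it asks how much more accurate TD is than MC on the same batch of episodes.

Previous work gives two partial answers. Grünewälder and Obermayer [2] show that batch TD is never worse than MC in acyclic processes, but do not measure the gap. Cheikhi and Russo [3] measure it in general processes, through a *trajectory pooling coefficient* and a *trajectory crossing time*, but only in the limit of infinite data. Their simulations match this limit closely, even at long horizons. A limit theorem cannot say how large a batch must be for this to happen, and so it gives no guarantee when episodes are long or many states are rarely seen.

We give a finite-sample theory with the following properties:

- **No Burn-in** - The bounds hold for any number of episodes, in any terminating process with square-integrable rewards.
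- **Exact Leading Term** - The asymptotic error appears with constant one in both the upper and the lower bound.
- **Locality** - Each state is corrected according to its own traffic, so a rare state does not weaken the guarantee at other states.
- **Optimality** - The correction is necessary in the worst case for every estimator, biased or not.
- **Horizon Truncation** - For advantages, only the noise met before two independent episodes cross is counted.

Our proofs use an exponential tilt whose normaliser can be written with the *terminal representation* (TR) of Esterhuysen and Jonsson [4]. For any transition costs, the TR normalises the cost-weighted trajectories of a terminating process into a new Markov process, without eigenvectors or reversibility. They use it to solve control problems. We let the costs range over all possible values, and obtain a large supply of statistics that can be subtracted from the MC error to bound the TD error.

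## 2 Background

**Markov reward process:** Let $\mathcal S$ and $\mathcal T$ be finite sets of non-terminal and terminal states. In state $x\in\mathcal S$, a *transition* $\xi=(x,r,x')$ is drawn from a kernel $\mathcal P(\cdot\mid x)$. The reward $r$ has a finite second moment, and $x'\in\mathcal S\cup\mathcal T$. We assume that $\mathcal T$ is reached with probability one from every state. Terminal rewards are included in the last transition, and discounting is modelled as random termination, as in [3]. We write $\mathcal Pf(x)$ for the mean of $f(\xi)$ under $\mathcal P(\cdot\mid x)$.

The value $v(x)$ is the expected total reward from $x$, with $v=0$ on $\mathcal T$. The TD error $\delta(\xi)=r+v(x')-v(x)$ has mean $\mathcal P\delta(x)=0$ and variance $\sigma^2(x)$. The successor representation $\Psi(s,x)$ is the expected number of visits to $x$ from $s$. We put $g(x)=\Psi(x,x)$, so that $\Psi(s,x)/g(x)$ is the probability of reaching $x$ from $s$.

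**Batch of episodes:** We observe $n$ independent episodes with initial states $s_1,\dots,s_n\in\mathcal S$. If these states are drawn at random, we condition on them. Define

$$\Psi_k(x)=\Psi(s_k,x),\qquad \mu(x)=\sum_k\Psi_k(x),\qquad \Lambda(x)=\frac{\mu(x)}{g(x)}.$$

The *traffic* $\Lambda(x)$ is the expected number of episodes that visit $x$. States with $\mu(x)=0$ are discarded.

Let $N_k(x)$ count the visits of episode $k$ to $x$, and let $\Delta_k(x)$ be the sum of $\delta$ over its transitions out of $x$. The totals over the batch are $N(x)$ and $\Delta(x)$.

**Estimators:** Given real weights $c_k$, the target is $\theta=\sum_kc_kv(s_k)$. This covers the value of an initial state and the *advantage* $v(s)-v(s')$ of one initial state over another.

With $G_k$ the return of episode $k$, the MC estimate is $\bar\theta=\sum_kc_kG_k$. This is first-visit MC when episodes with the same start have equal weights and no initial state can be reached from another.

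The batch TD estimate is $\hat\theta=\sum_kc_k\hat v(s_k)$, where $\hat v$ is the value function of the empirical kernel $\widehat{\mathcal P}$ on the visited states [1]. It is well defined, since every visited state has an observed path to $\mathcal T$. It coincides with tabular least-squares TD [5]. We study

$$\mathrm{MSE}=\mathbb E(\hat\theta-\theta)^2 .$$

**Asymptotic pooling:** MC gives weight $c_k$ to every TD error in episode $k$. In the limit, TD gives all errors at $x$ the common weight $w(x)=\sum_kc_k\Psi_k(x)/\mu(x)$. Define

$$\mathsf A=\sum_x\mu(x)w(x)^2\sigma^2(x),\qquad \Gamma(x)=\sigma^2(x)\sum_k\Psi_k(x)\big(c_k-w(x)\big)^2 .$$

The MC error then splits as

$$\operatorname{Var}\bar\theta=\sum_x\sigma^2(x)\sum_kc_k^2\Psi_k(x)=\mathsf A+\sum_x\Gamma(x).\tag{1}$$

Here $\mathsf A$ is the asymptotic TD error found in [3]. We call $\Gamma(x)$ the *pooling gain* at $x$.

**Terminal representation:** Let $\ell\ge0$ be a bounded measurable cost on transitions. Consider the linearly-solvable Markov decision process (LMDP) [6] with default kernel $\mathcal P$, reward $-\ell$, temperature one and zero terminal reward.

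Let $D(x,x'')$ be the mean of $e^{-\ell(\xi)}\mathbb 1\{x'=x''\}$ under $\mathcal P(\cdot\mid x)$. Split $D$ into its non-terminal columns $D_S$ and its terminal columns $D_T$. The TR [4] and the exponentiated optimal values are

$$M=(I-D_S)^{-1}D_T,\qquad z=M\mathbf 1 .$$

The inverse exists because $D_S$ is entrywise dominated by the non-terminal transition matrix of $\mathcal P$. With $z=1$ on $\mathcal T$, the optimal control is

$$\mathcal P^\ell(d\xi\mid x)=e^{-\ell(\xi)}\,\frac{z(x')}{z(x)}\,\mathcal P(d\xi\mid x).\tag{2}$$

The cost $\ell$ is only a device of the analysis. It need not be related to the rewards being evaluated.

## 3 Related work

The closest works are [2] and [3]. Building on Singh and Sutton [7], Grünewälder and Obermayer [2] show that transition counts are complete and sufficient, and obtain the best unbiased estimator by conditioning MC on them. They identify it with batch TD in acyclic processes and under a full-information condition. Section 4 follows their conditioning argument. Their examples of bias in cyclic processes use a non-initial state or a deterministic discount, and so do not conflict with our results. Cheikhi and Russo [3] introduce pooling and crossing and prove the limit theorems that we make non-asymptotic. Cheng and Weare [8] give a further asymptotic comparison for rare events.

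Existing finite-sample results concern other sampling models or need a burn-in. The instance-dependent bounds of [9, 10] use independent samples at every state, in a number that grows with the effective horizon. Yin and Wang [11] reach the asymptotic variance in the harder off-policy problem, for time-layered processes in which every state is visited often. More recently, Pan and Schölkopf [12] analyse the variance of phased TD, and Peng [13] proves near-minimax rates for online TD on one trajectory. None of these gives the pooling gain at a fixed sample size in a process with cycles.

Several of our tools are classical. We use completeness as in Lehmann and Scheffé [14], together with the Hoeffding decomposition [15]. Our quadratic statistic resembles a second-order influence function [16], and our lower bound adapts the usual construction for quadratic functionals [17]. The crossing bound uses the stack model of a Markov chain [18, 19] and the least action principle [20]. The role of loop erasure in exchanging two paths goes back to Wilson [19] and Fomin [21]. Replaying logged transitions from per-state queues appears in [22].

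## 4 Null statistics from exponential tilts

The TD estimate involves the inverse of a random matrix. With cycles, the number of samples in each row of this matrix also depends on the samples themselves. In this section we develop a comparison that avoids both difficulties.

**Null statistics:** Let $\mathcal B$ be the $\sigma$-field of the *replay buffer*, which is the multiset of observed transitions without their order or episode labels. Let $\mathbb E^\ell$ denote expectation when the episodes follow $\mathcal P^\ell$ from the same initial states.

We call an integrable function $Z$ of the batch *null* if $\mathbb E^\ell Z=0$ for every cost $\ell$. The formula for $Z$ may contain quantities of the true process, such as $v$ and $\mu$. These stay fixed as $\ell$ varies.

**Theorem 4.1.** *Each $\mathcal P^\ell$ is a terminating process with square-integrable rewards. Every null statistic satisfies $\mathbb E[Z\mid\mathcal B]=0$.*

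*Proof:* See Appendix A.1. $\blacksquare$

**Comparison:** It follows that we may subtract any null statistic from the MC error and still have an upper bound on the TD error. Let $L=\sum_xw(x)\Delta(x)$.

**Theorem 4.2.** *We have $\hat\theta=\mathbb E[\bar\theta\mid\mathcal B]$ and*

$$\mathrm{MSE}=\mathsf A+\mathbb E(\hat\theta-\theta-L)^2.\tag{3}$$

*Suppose that $U$ is square integrable and $U-(\bar\theta-\theta)$ is null. Then for every $\gamma:\mathcal S\to\mathbb R$,*

$$\mathrm{MSE}\le\mathbb EU^2,\qquad \mathrm{MSE}-\mathsf A\le\mathbb E\Big(U-\sum_x\gamma(x)\Delta(x)\Big)^2.\tag{4}$$

*Proof:* See Appendix A.2. $\blacksquare$

The first identity orders TD and MC, but does not measure the gap between them. Our results come from the choice of $U$. The learner never computes $U$, so we are free to tune it to the unknown process.

## 5 Structure of the finite-sample error

**Pooling:** Consider two episodes $k\ne l$. Under any kernel, the products $\Delta_k(x)N_l(x)$ and $\Delta_l(x)N_k(x)$ have the same mean, so their difference is null. Subtracting such differences moves weight at $x$ from one episode to another. The price is the fluctuation of the visit counts. Balancing the two effects gives our main result.

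**Theorem 5.1.** *For every terminating process, every $n\ge1$, and all initial states and weights,*

$$\mathsf A\le\mathrm{MSE}\le\mathsf A+\mathsf R,\qquad\text{where}\quad \mathsf R=\sum_x\frac{8}{\Lambda(x)+8}\,\Gamma(x).$$

*Equivalently,*

$$\sum_x\frac{\Lambda(x)}{\Lambda(x)+8}\,\Gamma(x)\;\le\;\operatorname{Var}\bar\theta-\mathrm{MSE}\;\le\;\sum_x\Gamma(x).$$

*Proof:* See Appendix A.3. $\blacksquare$

A state that eight episodes visit in expectation contributes half of its asymptotic gain to the guarantee. A state with traffic 72 contributes 90%. This holds however long the episodes are, and however many other states go unvisited.

By (3), the TD error is also within $\sqrt{\mathsf R}$ of $L$ in root mean square. Since $L$ is a sum of $n$ independent terms, any central limit theorem for $L/\sqrt{\mathsf A}$ transfers to TD when $\mathsf R/\mathsf A\to0$. The process itself may grow with $n$.

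**Pooling coefficient:** Suppose $K$ episodes start at $s$, and give each the weight $1/K$, so that $\theta=v(s)$. Let $\Lambda_s(x)=K\Psi(s,x)/g(x)$ be the traffic at $x$ due to these episodes. Assume $\operatorname{Var}\bar\theta>0$, and let $\rho$ be the distribution proportional to $\Psi(s,x)\sigma^2(x)$. Then $w=\Lambda_s/(K\Lambda)$, and Theorem 5.1 becomes

$$\sum_x\rho(x)\,\frac{\Lambda_s(x)}{\Lambda(x)}\;\le\;\frac{\mathrm{MSE}}{\operatorname{Var}\bar\theta}\;\le\;\sum_x\rho(x)\,\frac{\Lambda_s(x)+8}{\Lambda(x)+8}.$$

When other initial states cannot reach $s$, the left side is the inverse trajectory pooling coefficient of [3]. Adding eight episodes to each numerator and denominator thus turns their limit into a bound for every batch.

**Optimality:** One might hope to remove $\mathsf R$ with a sharper analysis or a biased estimator. Neither is possible.

**Theorem 5.2.** *Let $W\ge2$ be even, and let $K\ge W$ and $H\ge1$ be integers. Take $K$ episodes from each of two states $s,s'$, with weights $\pm1/K$. There is a finite family of processes of horizon $H+1$, each satisfying*

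$$\mathsf A\le\frac{H\sqrt W}{2K^2},\qquad \mathsf R\le\frac{8HW}{K^2},$$

*such that every estimator of $v(s)-v(s')$ has mean squared error at least $HW/(96K^2)$ on some member. On one member, $\mathsf A=0$ and batch TD has $\mathrm{MSE}\ge HW/(6K^2)$.*

*Proof:* See Appendix A.4. $\blacksquare$

On this family, the largest value of $\mathsf A+\mathsf R$ is within a constant factor of the minimax risk. The asymptotic formula understates that risk by a factor of at least $\sqrt W/48$.

**Limitations:** Our results concern mean squared error, tabular on-policy evaluation, and states in which some episode starts. They do not cover a deterministic discount applied to complete episodes. Theorem 5.2 establishes tightness in the worst case, and we do not determine the error of every individual process up to constants. In particular, $\mathsf R$ credits a state only for pooling at that state. The next section gives two ways to credit pooling that happened earlier in the episode.

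## 6 Additional properties: crossing and demarcated states

**Crossing:** Once two episodes have met, later noise should cancel from their advantage estimate. To state this for processes with cycles, we need loop erasure.

The *loop erasure* of an episode is the sequence $x_0,x_1,\dots$ in which $x_0$ is the initial state and $x_{i+1}$ is the state that follows the last visit to $x_i$. It has no repeated states and ends in $\mathcal T$. In an acyclic process it is the episode itself.

Take independent episodes from $s\ne s'$. For each, count the visits to $x$ made strictly before it enters the loop erasure of the other, or all its visits if it never does. Let $\kappa(x)$ be the expected sum of the two counts.

**Theorem 6.1.** *Suppose that the batch contains at least $K\ge1$ episodes from each of $s$ and $s'$, and let $\theta=v(s)-v(s')$. Then*

$$\mathrm{MSE}\le\frac2K\sum_x\kappa(x)\sigma^2(x)\qquad\text{and}\qquad \mathrm{MSE}\le\mathsf A+\frac{34}K\sum_x\frac{\kappa(x)\sigma^2(x)}{\Lambda(x)+2}.$$

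*Proof:* See Appendix A.5. $\blacksquare$

The crossing time $\sum_x\kappa(x)$ therefore replaces the horizon, both in the error and in its distance from the asymptotic formula. The asymptotic bound of [3] allows the episodes to be coupled and does not erase loops. Section 7 shows that either relaxation would make the first inequality false, whatever the constant.

**Demarcated states:** The TR can be based on any demarcated set of states [4], and the same freedom is useful here. Let $\mathcal D\subseteq\mathcal S$ contain the initial states. For $x\in\mathcal D$, let $\sigma^2_{\mathcal D}(x)$ be the expected sum of $\sigma^2$ over $x$ and the states that follow it, strictly before the next entry to $\mathcal D\cup\mathcal T$. Define $\mathsf A_{\mathcal D}$ and $\mathsf R_{\mathcal D}$ as before, but with $\sigma^2_{\mathcal D}$ in place of $\sigma^2$ and with sums over $\mathcal D$.

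**Theorem 6.2.** *For every such $\mathcal D$, batch TD on the full state space satisfies $\mathrm{MSE}\le\mathsf A_{\mathcal D}+\mathsf R_{\mathcal D}$.*

*Proof:* See Appendix A.6. $\blacksquare$

Noise in a rarely visited region can thus be charged to a busy state that precedes it. The learner does not need to know $\mathcal D$.

## 7 Examples

We examine Theorem 6.1 in four cases that can be worked out by hand.

**Layered processes:** This example is modelled on the experiments of [3]. Each layer has $W$ states, each transition between consecutive layers has probability at least $\alpha/W$, and $\sigma^2\le1$. Start $K$ episodes in each state of the first layer.

Then $\Lambda\ge\alpha K$ everywhere. Two independent episodes meet at each step with probability at least $\alpha/W$, so $\sum_x\kappa(x)\le2W/\alpha$. Every advantage in the first layer therefore satisfies

$$0\le\mathrm{MSE}-\mathsf A\le\frac{68\,W}{\alpha^2K^2}.$$

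The bound is uniform in the number of layers, in line with the agreement at long horizons observed in [3].

**A single pair:** Take an acyclic process and one episode from each of $s$ and $s'$. The TD advantage is the difference of the rewards collected before their first common state. Reveal the episodes by always advancing the one that is earlier in a topological order, until they meet or both end. The error is then a martingale, and $\mathrm{MSE}=\sum_x\kappa(x)\sigma^2(x)$. Here the first bound of Theorem 6.1 is tight up to its factor of two.

**Coupled episodes:** In the process with $\mathsf A=0$ from Theorem 5.2, the states $s$ and $s'$ have the same law for the next state, and $\sigma^2\le1$. Coupled episodes can merge after one step. Yet $\mathrm{MSE}\ge HW/(6K^2)$, which is unbounded in $H$ for fixed $K$. A crossing time defined by the best coupling cannot control the finite-sample error.

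**Loops:** Let $s$ and $s'$ move to each other with probability $1-p$. With probability $p$, each moves to its own exit state, which pays a standard normal reward and terminates. All other rewards are zero. Take one episode from each of $s$ and $s'$.

Without loop erasure, an exit state is counted only if both episodes exit immediately. The sum $\sum_x\kappa(x)\sigma^2(x)$ would then be $2p^2$.

If the episodes use the same exit, the TD advantage is zero. Otherwise, the batch contains $m$ moves in each direction between $s$ and $s'$, for some $m\ge0$. This has probability $(2m+1)p^2(1-p)^{2m}$, and the TD advantage is the difference of the two rewards divided by $2m+1$. Hence

$$\mathrm{MSE}=2p^2\sum_{m\ge0}\frac{(1-p)^{2m}}{2m+1}.$$

The sum diverges as $p\to0$, so loop erasure cannot be dropped.

## 8 Conclusion

We have shown that the asymptotic gain of TD over MC is present in every finite batch, after a correction at each state that depends only on its traffic. The correction is unavoidable in the worst case. For advantages, a loop-erased crossing time replaces the horizon at every sample size. Both upper bounds come from using the optimal controls of LMDPs to test which statistics can be subtracted from the MC error. It remains open to treat non-initial states, and to characterise the error of every individual process up to constants.

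### AI use statement

This paper, including its proofs, was written by an AI system. The proofs have not been checked by machine, and no experiments were run.

## A Theory

We first record four elementary facts, valid for every terminating process. We often omit the argument $x$ inside a sum over states.

**(F1)** For a square-integrable function $f$ of a transition, let $S_k(x,f)$ be its sum over the transitions of episode $k$ out of $x$. The Markov property gives

$$\mathbb ES_k(x,f)=\Psi_k(x)\,\mathcal Pf(x).$$

**(F2)** The TD errors along an episode are martingale differences. Hence the $\Delta_k(x)$ are centred, with

$$\mathbb E[\Delta_k(x)\Delta_l(x')]=\mathbb 1\{k=l,\ x=x'\}\,\Psi_k(x)\sigma^2(x).$$

Telescoping gives $G_k-v(s_k)=\sum_x\Delta_k(x)$, which proves (1).

**(F3)** Let $d$ count the visits of an episode to $x$ before it enters a fixed set. Then $\mathbb Ed^2\le2g(x)\,\mathbb Ed$. Indeed, $d^2$ is at most twice the sum, over counted visits, of the number of visits to $x$ from that time onwards. Each such number has conditional mean $g(x)$.

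In particular, $\operatorname{Var}N_k(x)\le2g(x)\Psi_k(x)$. Together with the martingale argument of (F2) for $f-\mathcal Pf(x)$, this also shows that $S_k(x,f)$ is square integrable.

**(F4)** Split the batch into independent units. For distinct units $b,b'$, let $Q_{bb'}$ be a square-integrable function of these two units, with mean zero given either one. Then $Q=\sum_{b\ne b'}Q_{bb'}$ is orthogonal to every square-integrable function of a single unit, and

$$\mathbb EQ^2=\sum_{b<b'}\mathbb E(Q_{bb'}+Q_{b'b})^2\le2\sum_{b\ne b'}\mathbb EQ_{bb'}^2.$$

Both claims follow by integrating out a unit that occurs in only one factor of a product.

### A.1 Proof of Theorem 4.1

Expanding $M=\sum_iD_S^iD_T$ shows that $z(s)$ is the mean of $\exp(-\sum_t\ell(\xi_t))$ over episodes from $s$. Thus $0<z\le1$. The TR recursion $M=D_T+D_SM$ gives $z=D_T\mathbf 1+D_Sz$ on $\mathcal S$, so (2) is a probability kernel. Its density with respect to $\mathcal P$ is bounded, so its rewards are square integrable.

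Along a complete episode from $s$, the factors in (2) telescope to $\exp(-\sum_t\ell(\xi_t))/z(s)$. This has mean one under $\mathcal P$. Finite episodes therefore have total probability one under $\mathcal P^\ell$.

Write $\langle\ell\rangle$ for the sum of $\ell$ over the batch. If $Z$ is null, then

$$\mathbb E\big[Ze^{-\langle\ell\rangle}\big]=\Big(\prod_kz(s_k)\Big)\,\mathbb E^\ell Z=0\qquad\text{for every cost }\ell.$$

The variables $e^{-\langle\ell\rangle}$ are bounded, include the constant one, are closed under products, and generate $\mathcal B$. By the functional monotone class theorem, $\mathbb E[ZY]=0$ for every bounded $\mathcal B$-measurable $Y$. $\blacksquare$

### A.2 Proof of Theorem 4.2

*Conditional expectation.* Let $S(x,f)=\sum_kS_k(x,f)$, and consider

$$S_k(x,f)N(x)-N_k(x)S(x,f)=\sum_{l\ne k}\big[S_k(x,f)N_l(x)-N_k(x)S_l(x,f)\big].$$

Let $\Psi^\ell$ be the successor representation of $\mathcal P^\ell$. By independence and (F1), both products in the bracket have mean $\Psi^\ell_k(x)\Psi^\ell_l(x)\mathcal P^\ell f(x)$ under $\mathcal P^\ell$. The statistic is therefore null.

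Put $\widehat\Psi_k(x)=\mathbb E[N_k(x)\mid\mathcal B]$. Since $N(x)$ and $S(x,f)$ are $\mathcal B$-measurable, Theorem 4.1 gives

$$\mathbb E[S_k(x,f)\mid\mathcal B]=\widehat\Psi_k(x)\,\widehat{\mathcal P}f(x)\qquad\text{on }\{N(x)>0\}.\tag{5}$$

On $\{N(x)=0\}$, both $S_k(x,f)$ and $N_k(x)$ vanish.

Every visit to a state is either the start of the episode or the end of a transition. Condition this identity on $\mathcal B$, and use (5) with $f$ the indicator of the next state. On the visited states we obtain

$$\widehat\Psi_k=\mathbf e_{s_k}+\widehat\Psi_k\widehat P_S,$$

where $\mathbf e_{s_k}$ is a one-hot row vector and $\widehat P_S$ is the empirical non-terminal transition matrix. So $\widehat\Psi_k$ is row $s_k$ of $(I-\widehat P_S)^{-1}$. Taking $f=r$ in (5) and summing over $x$ gives $\mathbb E[G_k\mid\mathcal B]=\hat v(s_k)$. Hence $\hat\theta=\mathbb E[\bar\theta\mid\mathcal B]$.

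*Projection.* Each $\Delta(x)$ is $\mathcal B$-measurable. By (F2),

$$\mathbb E[(\hat\theta-\theta)\Delta(x)]=\mathbb E[(\bar\theta-\theta)\Delta(x)]=w(x)\mu(x)\sigma^2(x)=\mathbb E[L\Delta(x)].$$

So $L$ is the orthogonal projection of $\hat\theta-\theta$ onto the span of the $\Delta(x)$. As $\mathbb EL^2=\mathsf A$, this proves (3). It also shows that $\mathrm{MSE}-\mathsf A\le\mathbb E(\hat\theta-\theta-\sum_x\gamma\Delta)^2$ for every $\gamma$.

*Comparison.* Theorem 4.1 gives $\mathbb E[U\mid\mathcal B]=\hat\theta-\theta$. Applying Jensen's inequality to $U$ and to $U-\sum_x\gamma\Delta$ proves (4). $\blacksquare$

### A.3 Proof of Theorem 5.1

The lower bound follows from (3). For the upper bound, set $\beta(x)=1/(\mu(x)+8g(x))$ and

$$Z=\sum_x\beta(x)\sum_{k\ne l}(c_k-c_l)\,\Delta_k(x)N_l(x).$$

Each summand is a product of independent square-integrable variables, so $Z$ is square integrable. By (F1), for $k\ne l$,

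$$\mathbb E^\ell[\Delta_k(x)N_l(x)]=\Psi_k^\ell(x)\Psi_l^\ell(x)\,\mathcal P^\ell\delta(x).$$

This is symmetric in $k$ and $l$, whereas $c_k-c_l$ is antisymmetric. Hence $Z$ is null. We apply (4) with $U=\bar\theta-\theta-Z$ and $\gamma=w$.

Write $N_l=\Psi_l+(N_l-\Psi_l)$, and note that $\sum_{l\ne k}(c_k-c_l)\Psi_l=\mu\,(c_k-w)$. This gives

$$U-L=\sum_k\sum_x(1-\beta\mu)(c_k-w)\Delta_k-\sum_{k\ne l}Q_{kl},$$

where

$$Q_{kl}=(c_k-c_l)\sum_x\beta\,\Delta_k\,(N_l-\Psi_l).$$

By (F2), the first sum has second moment $\sum_x(1-\beta\mu)^2\Gamma$.

The $Q_{kl}$ satisfy (F4), with the episodes as units. Conditioning on episode $l$ and using (F2) and (F3),

$$\mathbb EQ_{kl}^2=(c_k-c_l)^2\sum_x\beta^2\sigma^2\Psi_k\operatorname{Var}N_l\le(c_k-c_l)^2\sum_x2g\beta^2\sigma^2\Psi_k\Psi_l .$$

Since $w$ is the mean of the $c_k$ under the weights $\Psi_k/\mu$, we have

$$\sigma^2\sum_{k,l}(c_k-c_l)^2\Psi_k\Psi_l=2\mu\Gamma .$$

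Now (F4) yields

$$\mathrm{MSE}-\mathsf A\le\sum_x\big[(1-\beta\mu)^2+8g\mu\beta^2\big]\Gamma=\sum_x\frac{64g^2+8g\mu}{(\mu+8g)^2}\,\Gamma=\sum_x\frac{8}{\Lambda+8}\,\Gamma .$$

The second form of the theorem follows from (1). $\blacksquare$

### A.4 Proof of Theorem 5.2

*Construction.* Put $\varepsilon^2=\sqrt W/(8K)$. Besides $s$ and $s'$, there are $W$ disjoint corridors, indexed by $(j,\eta)\in\{1,\dots,W/2\}\times\{\pm1\}$. Each is a deterministic path of $H$ states that leads to a terminal state.

The processes are indexed by $\zeta\in\{\pm1\}^{W/2}\cup\{0\}$. Corridor $(j,\eta)$ is entered with reward zero. This has probability $(1+\varepsilon\eta\zeta_j)/W$ from $s$ and $(1-\varepsilon\eta\zeta_j)/W$ from $s'$. Each of the next $H$ transitions pays an independent normal reward with mean $\varepsilon\eta\zeta_j/\sqrt H$ and variance one.

The advantage is zero for $\zeta=0$. For every other $\zeta$ it equals

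$$\theta_1=2\varepsilon^2\sqrt H=\frac{\sqrt{HW}}{4K}.$$

*Size of the bounds.* At $s$ and $s'$, we have $\mu=K$, $|w|=1/K$, $\sigma^2\le\varepsilon^2H$ and $\Gamma=0$. At each of the $WH$ corridor states, $\mu=\Lambda=2K/W$, $|w|\le\varepsilon/K$ and $\sigma^2=1$. Therefore

$$\mathsf A\le\frac{4\varepsilon^2H}{K}=\frac{H\sqrt W}{2K^2}.$$

Also $\sum_x\Gamma\le H\sum_kc_k^2=2H/K$, so $\mathsf R\le(4W/K)(2H/K)=8HW/K^2$. For $\zeta=0$, each state has $\sigma^2=0$ or $w=0$, so $\mathsf A=0$.

*Indistinguishability.* Let $\mathbb P_0$ be the law of the batch for $\zeta=0$, and let $\bar{\mathbb P}$ be the uniform mixture over sign vectors. Given sign vectors $\zeta,\zeta'$, put $t_j=\zeta_j\zeta'_j$, with average $\bar t$.

For one episode from either initial state, the product of the two likelihood ratios has $\mathbb P_0$-mean

$$\frac2W\sum_j(1+\varepsilon^2t_j)e^{\varepsilon^2t_j}\le\frac2W\sum_je^{2\varepsilon^2t_j}=\cosh(2\varepsilon^2)\big(1+\bar t\tanh(2\varepsilon^2)\big)\le e^{2\varepsilon^4+\bar t\tanh(2\varepsilon^2)}.$$

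Raise this to the power $2K$, and average over $\zeta,\zeta'$ using $\mathbb Ee^{a\bar t}\le e^{a^2/W}$. We get

$$1+\chi^2(\bar{\mathbb P}\,\|\,\mathbb P_0)\le\exp\Big(4K\varepsilon^4+\frac{16K^2\varepsilon^4}W\Big)\le e^{1/16+1/4}<\frac{11}8 .$$

The total variation distance is thus at most $\frac12\sqrt{3/8}<\frac13$.

*Risk.* For any estimator $\tilde\theta$, the largest mean squared error over the family is at least

$$\frac12\int\tilde\theta^2\,d\mathbb P_0+\frac12\int(\tilde\theta-\theta_1)^2\,d\bar{\mathbb P}\;\ge\;\frac{\theta_1^2}4\int\min(d\mathbb P_0,d\bar{\mathbb P})\;\ge\;\frac{\theta_1^2}6=\frac{HW}{96K^2}.$$

Batch TD is unbiased on every member by Theorem 4.2. Hence $\theta_1=\mathbb E_0[\hat\theta\,(d\bar{\mathbb P}/d\mathbb P_0-1)]$. The Cauchy–Schwarz inequality gives $\mathbb E_0\hat\theta^2\ge\frac83\theta_1^2=HW/(6K^2)$. $\blacksquare$

### A.5 Proof of Theorem 6.1

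Form $K$ disjoint pairs, each with one episode from $s$ and one from $s'$. Give these episodes the weights $\pm1/K$, and all others the weight zero. The units are the pairs and the remaining single episodes.

For a unit $b$, let $N_b$ and $\Delta_b$ be its totals, and let $\mu_b=\mathbb EN_b$. By (F3), $\operatorname{Var}N_b\le2g\mu_b$. For a pair, $\mu_b$ equals $m=\Psi(s,\cdot)+\Psi(s',\cdot)\le2g$. Put $\Phi=\Psi(s,\cdot)-\Psi(s',\cdot)$.

**Stacks:** Fix a pair $b$. At each state $x$, place a stack of cards $\xi_{x,1},\xi_{x,2},\dots$ drawn from $\mathcal P(\cdot\mid x)$, all independent. A walker at $x$ removes the top card and follows it. We generate the pair by running a walker from $s$, and then a walker from $s'$ on the remaining cards.

Let $u(x)$ and $u'(x)$ count the cards that walkers from $s$ and $s'$ would use at $x$ if each began on the full stacks. For $q\in\mathbb N^{\mathcal S}$, let $\mathrm{in}_q(x)$ count the cards $\xi_{x'',i}$ with $i\le q(x'')$ that lead to $x$. The least action principle states that

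$$q(x)\ge\mathbb 1\{x=s\}+\mathrm{in}_q(x)\ \text{ for all }x\in\mathcal S\quad\Longrightarrow\quad u\le q,\tag{6}$$

and likewise for $s'$ and $u'$. To see this, consider the first time that the walker needs a card beyond $q$, say at $x$. It has then made $q(x)+1$ visits to $x$ using only cards within $q$. This contradicts the hypothesis.

The totals of the pair satisfy $N_b(x)=\mathbb 1\{x=s\}+\mathbb 1\{x=s'\}+\mathrm{in}_{N_b}(x)$. By (6), $u\le N_b$ and $u'\le N_b$. Consequently,

$$X_b(x,f)=\sum_{i\le u(x)}f(\xi_{x,i})-\sum_{i\le u'(x)}f(\xi_{x,i})$$

is determined by the observed pair, through a rule that does not depend on the kernel. Each walker on the full stacks has the law of an episode. By (F1), for every cost $\ell$,

$$\mathbb E^\ell X_b(x,f)=\Phi^\ell(x)\,\mathcal P^\ell f(x),\qquad\text{where }\Phi^\ell=\Psi^\ell(s,\cdot)-\Psi^\ell(s',\cdot).\tag{7}$$

**Loop erasure:** We next bound $u-u'$. Run the walker from $s'$ on the full stacks, and let $x_0,x_1,\dots$ be its loop erasure. By definition, its last card at $x_i$ leads to $x_{i+1}$.

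Then run a walker from $s$ on the remaining cards, until it enters this loop erasure or terminates. This is an independent episode stopped at that time. Let $d(x)$ count the cards that it uses at $x$. We claim that $u\le u'+d$.

- If the second walker stops in $\mathcal T$, then $q=u'+d$ satisfies the hypothesis of (6).
- Otherwise it stops at some $x_j\in\mathcal S$. Let $q$ be $u'+d$, reduced by one at each of $x_0,\dots,x_{j-1}$. Since $d=0$ on the loop erasure, the removed cards form the path from $s'$ to $x_j$. For $u'+d$, departures minus arrivals by card equal $\mathbf e_{s'}+\mathbf e_s-\mathbf e_{x_j}$. The removed path accounts for $\mathbf e_{s'}-\mathbf e_{x_j}$. Thus $q-\mathrm{in}_q=\mathbf e_s$, and (6) applies.

So $(u-u')^+\le d$. Exchanging the roles of $s$ and $s'$ gives $(u'-u)^+\le d'$, where $\mathbb Ed+\mathbb Ed'=\kappa$. Apply (F3) to $d$ and $d'$, each conditionally on the other walker. Using also $|\Phi|\le g$ and $\Phi=\mathbb E(u-u')$, we obtain

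$$\mathbb E|u-u'|\le\kappa,\qquad \mathbb EX_b(x,1)^2\le2g\kappa,\qquad \Phi^2\le g\kappa.\tag{8}$$

**Variance of one pair:** Fix coefficients $\gamma(x)$, and consider

$$Y=\sum_x\gamma(x)\sum_{u'(x)<i\le u(x)}\delta(\xi_{x,i}).$$

Reveal the cards within $u'$, and then follow the walker from $s$ on the full stacks. Each card that it takes beyond $u'$ is still unrevealed, and has conditional law $\mathcal P(\cdot\mid x)$. So $Y$ is a sum of martingale differences, with $\mathbb EY^2=\sum_x\gamma^2\sigma^2\,\mathbb E(u-u')^+$.

Define $Y'$ symmetrically. Then $\sum_x\gamma X_b(x,\delta)=Y-Y'$, and (8) gives

$$\mathbb E\Big(\sum_x\gamma X_b(x,\delta)\Big)^2\le2\mathbb EY^2+2\mathbb EY'^2\le2\sum_x\gamma^2\kappa\sigma^2.\tag{9}$$

**First bound:** From now on, $b$ ranges over the pairs and $b'$ over all units. Let

$$U_0=\frac1K\sum_b\sum_xX_b(x,\delta).$$

By (7) and (F1), both $U_0$ and $\bar\theta-\theta=\sum_kc_k\sum_x\Delta_k$ have mean $\sum_x\Phi^\ell\,\mathcal P^\ell\delta$ under $\mathcal P^\ell$. Their difference is null. Under $\mathcal P$, the pairs contribute independent centred terms. By (4) and (9),

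$$\mathrm{MSE}\le\mathbb EU_0^2\le\frac2K\sum_x\kappa\sigma^2 .$$

**Second bound:** Set $\beta=1/(\mu+2g)$ and

$$Z=\frac1K\sum_x\beta\sum_b\sum_{b'\ne b}\big[X_b(x,\delta)N_{b'}(x)-X_b(x,1)\Delta_{b'}(x)\big].$$

Under $\mathcal P^\ell$, both products have mean $\Phi^\ell(x)\,\mathcal P^\ell\delta(x)\,\mathbb E^\ell N_{b'}(x)$, so $Z$ is null. Centring $N_{b'}$ and $X_b(x,1)$ at their means gives

$$U_0-Z-\sum_x\beta\Phi\Delta=\frac1K\sum_b\sum_x\beta\big[(2g+m)X_b(x,\delta)-\Phi\Delta_b\big]-\sum_b\sum_{b'\ne b}Q_{bb'},$$

where we used $1-\beta(\mu-m)=\beta(2g+m)$, and

$$Q_{bb'}=\frac1K\sum_x\beta\big[X_b(x,\delta)(N_{b'}-\mu_{b'})-(X_b(x,1)-\Phi)\Delta_{b'}\big].$$

The first sum on the right has independent centred terms. By (8), (9), (F2) and $m\le2g$, its second moment is at most

$$\frac2K\sum_x\beta^2\sigma^2\big[2(4g)^2\kappa+\Phi^2m\big]\le\frac{68}K\sum_x\beta^2g^2\kappa\sigma^2 .$$

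In $Q_{bb'}$, condition on $b'$ for the first product and on $b$ for the second. This gives

$$\mathbb EQ_{bb'}^2\le\frac2{K^2}\sum_x\beta^2\sigma^2\big[2\kappa\cdot2g\mu_{b'}+2g\kappa\cdot\mu_{b'}\big]=\frac{12}{K^2}\sum_x\beta^2g\mu_{b'}\kappa\sigma^2 .$$

Apply (F4), setting $Q_{bb'}=0$ when the first index is not a pair. Then use (4) with $U=U_0-Z$ and $\gamma=\beta\Phi$:

$$\mathrm{MSE}-\mathsf A\le\frac1K\sum_x\frac{68g^2+24g\mu}{(\mu+2g)^2}\,\kappa\sigma^2\le\frac{34}K\sum_x\frac{\kappa\sigma^2}{\Lambda+2}.\qquad\blacksquare$$

### A.6 Proof of Theorem 6.2

Record each episode only at its visits to $\mathcal D\cup\mathcal T$, adding up the rewards in between. By the strong Markov property, this is a terminating process on $\mathcal D$. Its rewards are square integrable, because each is bounded by the total absolute reward of an episode.

The recorded process has the same returns, values and visit counts on $\mathcal D$. It therefore has the same $\mu$, $\Lambda$ and $w$. Its TD error is the sum of the original TD errors between two recorded visits. These are martingale differences, so its variance at $x$ is $\sigma^2_{\mathcal D}(x)$.

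Let $\hat\theta_{\mathcal D}$ be batch TD on the recorded episodes. Theorem 4.2, applied to the recorded version of $\mathcal P^\ell$, gives $\mathbb E^\ell\hat\theta_{\mathcal D}=\mathbb E^\ell\bar\theta$. Hence $\hat\theta_{\mathcal D}-\bar\theta$ is null. By (4) with $U=\hat\theta_{\mathcal D}-\theta$, followed by Theorem 5.1 for the recorded process,

$$\mathrm{MSE}\le\mathbb E(\hat\theta_{\mathcal D}-\theta)^2\le\mathsf A_{\mathcal D}+\mathsf R_{\mathcal D}.\qquad\blacksquare$$
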